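# Ranking and Contextual Selection with Sequential Designs and Estimated Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and contextual selection (Keslin et al. 2025) bounds the optimality gap of a nearest neighbor decision rule by an order statistic of leave-one-out gaps. Its finite-sample guarantee requires exact gaps and a design size $m$ fixed in advance. We remove both requirements. We assume i.i.d. design points, a rule based on $k$ nearest neighbors with random tie-breaking, and a gap estimator that reaches the true gap with probability at least $\kappa$. We construct a bound that, with probability $1-\beta$, covers a fraction $1-\alpha$ of future covariates at all design sizes simultaneously. For fixed $k$ and $\beta$, it is no larger than the leave-one-out gap of rank $\kappa\alpha m-O(\sqrt{m\log\log m})$ from the top, in every dimension. Among deterministic ranks, neither the leading term nor the order of the correction can be improved. The constants make this bound informative only for large designs. For fixed $m$, we also give a finite-replication guarantee that applies to small designs and, with exact gaps, sharpens the original order statistic.

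**Keywords:** simulation • ranking and selection • sequential design • nearest neighbors • confidence sequences

## 1. Introduction

When a decision depends on a covariate and must be made quickly, the simulation has to be run beforehand. Keslin et al. (2025) propose solving a ranking-and-selection (R&S) problem at each of $m$ random covariate values. A new covariate then receives the decision selected at its nearest neighbor (NN). They call this ranking and contextual selection (R&CS). Their main theorem shows that an order statistic of the leave-one-out optimality gaps bounds the gap at a future covariate with prescribed probability, with no model for the mean responses.

Two idealizations separate that theorem from its use. First, it needs the true gaps, whereas simulation supplies estimates. For estimates, the authors prove only a limit statement as the number of replications grows. Second, it needs $m$ to be fixed, whereas a user would like to add design points until the bound is acceptable. The authors leave guarantees for such sequential designs as an open problem.

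Our main result is a version of their theorem that holds at every design size simultaneously and with finitely many replications. The difficulty is that the classifier changes as the design grows. One new point can become the nearest neighbor of a large part of the covariate space, and the leave-one-out error need not be a martingale in either direction of time. We overcome this by writing it as a signed average of holdout errors whose training and validation sizes have fixed means over a whole range of $m$.

Section 2 gives notation and earlier work, and Section 3 describes the procedure. Section 4 states the guarantees and lower bounds, Section 5 evaluates them numerically, and Section 6 discusses their limits. The longer proofs are in the appendix, Sections EC.1–EC.3.

## 2. Background

There are $p$ decisions. Decision $j$ has mean performance $\mu_j(x)$ at covariate $x\in\mathcal X\subset\Re^q$, and its optimality gap is
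$$\Delta(x,j)=\max_h\mu_h(x)-\mu_j(x).$$
The future covariate $X$ has distribution $\mathcal F$. We write $\Delta_m(X)$ for the gap of the decision recommended by a database of size $m$.

Let $B$ be the $r$th largest exact leave-one-out gap of the NN classifier on an i.i.d. design. Theorem 2 of Keslin et al. (2025) states that $\Pr\{\Delta_m(X)\le B\}\ge1-\alpha$ when $m+1\ge\lceil2/\alpha\rceil$ and
$$r=\max\Big\{1,\big\lfloor(\sqrt{\alpha(m+1)}-1)^2\big\rfloor\Big\}.\tag{1}$$

This is a jackknife bound in the tradition of conformal inference (Vovk et al. 2005). For regression with $k$ neighbors, Barber et al. (2021) show that the jackknife loses at most $2\sqrt{k/m}$ in coverage. Liang and Barber (2023) and Amann et al. (2023) study coverage conditional on the training data under stability assumptions.

For the error rate of NN rules, Rogers and Wagner (1978) bound the mean squared error of the leave-one-out estimate. Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) give exponential bounds with dimension-dependent constants. Bax et al. (2019) obtain dimension-free error bounds of width $O(\sqrt{(k+\log m)/m})$ by inclusion–exclusion over holdout sets. These finite-sample bounds concern a fixed sample size. A union bound over $m$ turns the exponential ones into sequential bounds of order $\sqrt{\log m/m}$ for a single loss.

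Howard and Ramdas (2022) attain the order $\sqrt{\log\log m/m}$ for the quantiles of one fixed distribution, which here would mean freezing the classifier and validating it on fresh points. Within contextual R&S, Shen et al. (2021) guarantee a prespecified gap under a linear model. Ding et al. (2026) give stopping rules for unstructured context–action tables and for linear models.

We establish the following.

i. For fixed $m$, estimated gaps cost a factor $1/\kappa$ in miscoverage, and the rank (1) can be improved (Theorem 1).

ii. The full-database classifier can be assessed at all design sizes and all gap thresholds at once, with a dimension-free correction of order $\sqrt{\log\log m/m}$ (Theorem 2).

iii. For deterministic ranks, that order and the factor $\kappa$ are necessary. The rank (1) is not valid under optional stopping (Theorem 3).

## 3. Sequential R&CS Procedure

A design point $Z_i$ consists of a covariate $X_i$, the record of all simulation run there (including the selected decision), and a random label for breaking ties. From a finite set $D$ of design points, the classifier recommends a decision $J(x;D)$ that depends on the $k$ points nearest to $x$. From the record at a design point $z$, the user computes an estimate $G(z,j)\ge0$ of the gap of decision $j$ there.

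For $z$ with covariate $x$, define the *score*
$$s(z;D)=G\big(z,J(x;D)\big),$$
with $s(z;D)=-\infty$ if $|D|<k$. Let $\mathcal D_m=\{Z_1,\dots,Z_m\}$ and $K=2k+1$. The procedure uses two exceedance rates:
$$\hat F_m(u)=\frac1m\sum_{i=1}^m\mathbf 1\{s(Z_i;\mathcal D_m\setminus Z_i)>u\},\qquad \tilde F_m(u)=\frac1m\sum_{i=1}^m\Pr{}^{*}\{s(Z_i;\mathcal D_m^*\setminus Z_i)>u\}.$$
Here $\mathcal D_m^*$ is obtained by discarding each design point independently with probability $1/K$, and $\Pr^*$ averages over this discarding only. Thus $0\le\tilde F_m\le1$. For the NN classifier, $\tilde F_m$ gives weight $2/3^l$ to the exceedance rate obtained from each point's $l$th nearest neighbor.

For $\alpha,\beta\in(0,1)$, put
$$\zeta_m=\frac Km\Big[\log\frac1\beta+4\log(12K\log m)\Big],\qquad \varepsilon_m(u)=5\sqrt{\zeta_m\tilde F_m(u)}+8\zeta_m .\tag{2}$$

> **Figure 1. Sequential R&CS**
>
> *Off-line.* For $m=1,2,\dots$:
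> 1. Draw $X_m\sim\mathcal F$, run R&S there, and add $Z_m$ to the database.
> 2. If $m\ge k+1$, compute $B_m=\inf\{u\ge0:\hat F_m(u)+\varepsilon_m(u)\le\kappa\alpha\}$, where $\inf\emptyset=\infty$.
> 3. Stop or continue by any rule, for example stopping once $B_m\le\delta$.
>
> *Online.* Observe $X$ and return $J(X;\mathcal D_m)$ with the gap bound $B_m$.

The constant $\kappa$ describes the gap estimator and is defined next.

## 4. Supporting Theory

### 4.1. Assumptions and Types of Guarantee

All maps are taken to be measurable.

**Assumption 1 (Design Independence).** *The points $Z,Z_1,Z_2,\dots$ are i.i.d., with covariates distributed as $\mathcal F$. Each label is uniform on $(0,1)$ and independent of the covariate and the record.*

Here $Z$ is the future covariate $X$ together with a hypothetical record, which is never generated.

**Assumption 2 (Classifier).** *The points of $D$ are ranked by distance from $x$ in a fixed metric, with ties broken by label. The decision $J(x;D)$ is any fixed function of $x$ and the first $k$ points.*

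This includes the NN classifier and all majority or weighted votes among $k$ neighbors. For fixed $m$, sorting the design by label shows that our tie-breaking is equivalent in distribution to the smallest-index rule of Keslin et al. (2025). Jointly over $m$, the two rules can differ only when distances tie.

**Assumption 3 (Gap Estimator).** *There is a known $\kappa\in(0,1]$ such that $\Pr\{G(Z,j)\ge\Delta(x,j)\mid X=x\}\ge\kappa$ for every $x$ and $j$.*

Exact gaps have $\kappa=1$. Now suppose that each design point receives $N$ i.i.d. replications of all decisions, with sample means $\bar Y_j$. Common random numbers are allowed, and R&S may use the same output.

- The plug-in gap $\max_h\bar Y_h-\bar Y_j$ has $\kappa=1/2$ if each difference $\bar Y_h-\bar Y_j$ is symmetric about its mean. This holds even for $N=1$.
- For jointly normal outputs, $N\ge2$ and $\kappa\in[1/2,1)$, one may take
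$$G(z,j)=\max_h\big\{\bar Y_h-\bar Y_j+t_{\kappa,N-1}\,\hat\sigma_{hj}/\sqrt N\big\}.\tag{3}$$
Here $\hat\sigma_{hj}$ is the sample standard deviation of the paired differences and $t_{\kappa,N-1}$ is the Student $\kappa$ quantile.
- For outputs in $[0,1]$, such as clicks, Hoeffding's inequality shows that the plug-in gap plus $\sqrt{2\log(1/(1-\kappa))/N}$ qualifies.

In each case it suffices to check the term in which $h$ is the true best decision, so there is no multiplicity correction for $p$ or $m$. Upper confidence limits from multiple comparisons with the best (Nelson and Matejcik 1995) also qualify.

With $\Delta_m(x)=\Delta(x,J(x;\mathcal D_m))$, define
$$Q_m(u)=\Pr\{\Delta_m(X)>u\mid\mathcal D_m\},\qquad F_m(u)=\Pr\{s(Z;\mathcal D_m)>u\mid\mathcal D_m\}.$$
A *predesign* guarantee for a bound $B$ controls $\mathrm E\,Q_m(B)$. A *postsimulation* guarantee controls $Q_m(B)$ itself, for the database actually obtained.

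**Lemma 1.** *Under Assumptions 1–3, $\kappa Q_m(u)\le F_m(u)$ for all $m\ge k$ and all $u$.*

*Proof.* Given $\mathcal D_m$ and $X$, the decision $J(X;\mathcal D_m)$ is fixed, and the record of $Z$ has its usual law at $X$. If $\Delta_m(X)>u$, Assumption 3 gives $s(Z;\mathcal D_m)>u$ with conditional probability at least $\kappa$. Average over $X$. ∎

That suitable score noise preserves conformal coverage is known in other settings (Einbinder et al. 2024). Lemma 1 is the form we need.

### 4.2. Fixed Design Size

**Theorem 1.** *Let Assumptions 1–3 hold, let $m\ge k+1$ and $1\le r\le m$, and let $B$ be the $r$th largest of the scores $s(Z_i;\mathcal D_m\setminus Z_i)$. Then*
$$\Pr\{\Delta_m(X)>B\}\le\frac{r+k+b}{\kappa(m+1)},\qquad b=\Big\lfloor\frac{\sqrt{8k(r-1)+1}-1}{2}\Big\rfloor\le\sqrt{2k(r-1)}.$$

The proof is in EC.1. It follows Keslin et al. (2025) in treating the future covariate as one more design point.

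Take $k=\kappa=1$. The condition for $r=1$ is the same as theirs. For $r\ge2$, their requirement $r+1+2\sqrt r\le\alpha(m+1)$ is relaxed to $r+1+b\le\alpha(m+1)$. For $\kappa<1$, Theorem 1 is a finite-replication counterpart of their asymptotic Theorem 3, with no additive tolerance on the gap.

### 4.3. Data-Dependent Design Size

The main result follows.

**Theorem 2.** *Under Assumptions 1–3, there is an event of probability at least $1-\beta$ on which*
$$|F_m(u)-\hat F_m(u)|\le\varepsilon_m(u)\quad\text{for all }m\ge k+1\text{ and all }u\in\Re.\tag{4}$$
*On this event, $Q_m(B_m)\le\alpha$ for every $m\ge k+1$.*

*Moreover, let $\bar\varepsilon_m=5\sqrt{\zeta_m}+8\zeta_m$ and $r_m=\lfloor m(\kappa\alpha-\bar\varepsilon_m)\rfloor+1$. Whenever $r_m\ge1$, the bound $B_m$ is at most the $r_m$th largest leave-one-out score. For fixed $k$ and $\beta$,*
$$r_m=\kappa\alpha m-(10+o(1))\sqrt{(2k+1)\,m\log\log m}.$$

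The proof is in EC.2. The constants do not depend on the dimension, the metric, the number of decisions, or the R&S procedure. Applying the theorem with $\beta/(k(k+1))$ for each $k$ also allows $k$ to be chosen from the data.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) For every random design size $\tau\ge k+1$ determined by the off-line data,*
$$\Pr\{\tau<\infty,\ Q_\tau(B_\tau)>\alpha\}\le\beta,\qquad\Pr\{\tau<\infty,\ \Delta_\tau(X)>B_\tau\}\le\alpha+\beta.$$

*(b) Fix $\delta\ge0$ and let $\tau$ be the first $m\ge k+1$ with $B_m\le\delta$. If $\liminf_m\mathrm EF_m(\delta)<\kappa\alpha$, then $\tau<\infty$ almost surely and $\Pr\{\Delta_\tau(X)\le\delta\}\ge1-\alpha-\beta$.*

*Proof.* Part (a) follows because Theorem 2 holds for all $m$ on one event and $X$ is independent of the off-line data.

For (b), $F_m(\delta)$ is symmetric in $Z_1,\dots,Z_m$. By the Hewitt–Savage law, $\liminf_mF_m(\delta)$ is almost surely constant, and by Fatou's lemma this constant is below $\kappa\alpha$. Applying (4) with arbitrarily small values of $\beta$ shows that $\hat F_m(\delta)-F_m(\delta)\to0$ almost surely. Since $\bar\varepsilon_m\to0$, some $m$ has $\hat F_m(\delta)+\bar\varepsilon_m\le\kappa\alpha$, and then $B_m\le\delta$. The coverage follows from (a). ∎

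Part (b) gives an expected probability of good selection guarantee for a *prespecified* gap, as in Shen et al. (2021), without a linear model. Its hypothesis is needed only for termination.

### 4.4. Lower Bounds

**Theorem 3.** *Use the NN classifier with Euclidean distance. Let $r_m\in\{1,\dots,m\}$, for $m\ge m_1\ge2$, be any deterministic ranks, and let $B'_m$ be the $r_m$th largest leave-one-out score.*

*(a) For each $\kappa\in(0,1]$ there is an instance with $q=1$ and $p=2$, satisfying Assumptions 1–3, with the following property. If*
$$\limsup_{m\to\infty}\frac{\kappa\alpha m-r_m}{\sqrt{2\kappa\alpha(1-\kappa\alpha)\,m\log\log m}}<1,$$
*then almost surely $Q_m(B'_m)>\alpha$ for infinitely many $m$. If $\kappa\alpha m-r_m=O(\sqrt m)$, this happens along every fixed infinite sequence of design sizes.*

*(b) Suppose that $r_m/m\to\alpha$. In the instance of (a) with $\kappa=1$, stop at $\tau=m_1$ if $B'_{m_1}\le1-\alpha$, and otherwise at $\tau=m_2$. For all large $m_2$, $\Pr\{\Delta_\tau(X)>B'_\tau\}>\alpha$.*

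*(c) Fix $N\ge2$ and $\kappa\in[1/2,1)$. Select by the largest sample mean and use the estimator (3). If $r_m/m\to\lambda\in(0,\kappa)$, then the supremum of $\Pr\{\Delta_m(X)>B'_m\}$ over instances of any dimension with normal outputs converges to $\lambda/\kappa$.*

The proof is in EC.3. Part (a) matches the leading term of the rank in Theorem 2 and the order of its correction. It also shows that the rank (1) cannot give a simultaneous postsimulation guarantee, however sparsely the design sizes are inspected.

Part (b) confirms the concern of Keslin et al. (2025) about optional stopping: two inspections can already break the predesign guarantee. It also explains why Corollary 1 has $\alpha+\beta$ rather than $\alpha$.

Part (c) shows that the factor $\kappa$ is needed for natural estimators too. With $\kappa=1/2$, the worst-case miscoverage of the plug-in bound at rank (1) tends to $2\alpha$ for each fixed $N\ge2$ and $\alpha<1/2$. This is consistent with their Theorem 3, which allows an additive tolerance and lets $N$ grow.

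## 5. Numerical Illustration

Table 1 evaluates the fixed-size guarantees. A larger rank gives a smaller bound.

**Table 1.** Largest rank $r$ certified for $k=1$ and $\alpha=0.05$

| $m$ | Rank (1), exact gaps | Theorem 1, $\kappa=1$ | Theorem 1, $\kappa=0.95$ | Theorem 1, $\kappa=1/2$ |
|---|---|---|---|---|
| 39 | 1 | 1 | none | none |
| 79 | 1 | 2 | 1 | 1 |
| 199 | 4 | 6 | 6 | 3 |
| 999 | 36 | 41 | 38 | 19 |

The constants in Theorem 2 have not been optimized. For $k=\kappa=1$ and $\alpha=\beta=0.05$, the bound $B_m$ first becomes finite at roughly $m=1.3\times10^4$.

For smaller designs, Theorem 1 and a union bound give a cruder sequential rule. Start at $m_0$, increase $m+1$ by at least 25% between inspections, and always report the largest score. For $k=1$, the predesign miscoverage under any stopping rule is then at most $10/(\kappa(m_0+1))$, so $m_0=199$ suffices for 95% coverage with exact gaps. Unlike Theorem 2, this rule becomes ever more conservative as the design grows.

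## 6. Discussion

The leave-one-out assessment of R&CS can be made valid with estimated gaps and a design size chosen from the data. In its dependence on $m$, the price of sequential use has the same order as for a frozen classifier, although every design point is used both for classification and for assessment.

Several limits remain. We claim optimality only for deterministic ranks, and only for the leading term and the order in $m$. The constants and the dependence on $k$ are not shown to be best possible. The number of design points may be adaptive, but their locations must be i.i.d. Finally, raw sample means from an eliminating R&S procedure need not satisfy Assumption 3 with $\kappa=1/2$. Such procedures need valid confidence limits or a separate fixed-size sample.

## Appendix

### EC.1. Proof of Theorem 1

By Lemma 1, it suffices to show that $\Pr\{s(Z;\mathcal D_m)>B\}\le(r+k+b)/n$, where $n=m+1$.

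In $\mathcal D_n$, let $a_t=s(Z_t;\mathcal D_n\setminus Z_t)$. Call $t$ a *miss* if fewer than $r$ leave-one-out scores of the database $\mathcal D_n\setminus Z_t$ are at least $a_t$. By exchangeability, the probability above is the expected number of misses divided by $n$.

Renumber the points so that $a_1\ge\dots\ge a_n$, and fix an integer $h\ge1$. Suppose that $t=r+l$ is a miss, with $l\ge1$. The first $r-1+\min(l,h)$ points all have $a_i\ge a_t$, so at most $r-1$ of them keep their scores when $Z_t$ is deleted. A score can change only if $Z_t$ is among that point's $k$ nearest neighbors. Hence $Z_t$ is a neighbor of at least $\min(l,h)$ of the first $r+h-1$ points.

Let $M$ be the number of misses with $t>r$. They have distinct values of $l$, and each point has $k$ neighbors, so
$$Mh-\frac{h(h-1)}2\le\sum_{l=1}^M\min(l,h)\le k(r+h-1).$$
The integer $b$ is the largest with $b(b+1)/2\le k(r-1)$. Taking $h=b+1$ gives $k(r-1)<h(h+1)/2$, and therefore
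$$M\le k+\frac{h-1}2+\frac{k(r-1)}h<k+h.$$
Thus $M\le k+b$, and there are at most $r+k+b$ misses. ∎

### EC.2. Proof of Theorem 2

The proof draws on several earlier ideas. Bax et al. (2019) validate a full NN classifier by signed combinations of holdout estimates, and alternating weights of the kind used below go back to Good and Toulmin (1956). Averaging over sample splits follows Hoeffding (1963). Reverse martingales are used for sequential inference by Manole and Ramdas (2023), and geometric epochs by Darling and Robbins (1967).

We use Ville's inequality: a nonnegative supermartingale with initial mean $h$ ever reaches a level $y>0$ with probability at most $h/y$. A *Poisson sample of mean size $v$* consists of a Poisson$(v)$ number of independent copies of $Z$.

A *pattern* is a set $S$ of $k$ positive integers. Let $g(S)=\max S-k$ be the number of ranks it skips. Only $S_0=\{1,\dots,k\}$ has $g=0$. There are $\binom{k-1+g}{g}$ patterns with $g(S)=g$, so
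$$\sum_Sc^{g(S)}=(1-c)^{-k},\qquad0\le c<1,\tag{5}$$
with the convention $0^0=1$.

For a finite set $D$, let $D_S$ consist of the points of $D$ whose distance ranks from the covariate of $z$ lie in $S$. Set $I_S(z,D,u)=1$ if $|D|\ge\max S$ and $s(z;D_S)>u$, and set it to $0$ otherwise. In particular, $I_{S_0}(z,D,u)=\mathbf 1\{s(z;D)>u\}$.

**Lemma 2 (Thinning).** *Let $A$ retain each point of $D$ independently with probability $\theta$. For every real $c$,*
$$\mathrm E\sum_Sc^{g(S)}I_S(z,A,u)=\theta^k\sum_S(1-\theta+\theta c)^{g(S)}I_S(z,D,u).$$

*Proof.* Both sums can be indexed by the $k$-element subsets of $D$ that give a score above $u$. Such a subset, with pattern $S$ in $D$, is retained with probability $\theta^k$. Each of the $g(S)$ points it skips independently contributes a factor $c$ if retained and $1$ if not. ∎

Write $\rho=1/K$. Taking $c=0$ and $\theta=1-\rho$ gives
$$\tilde F_m(u)=\frac{(1-\rho)^k}m\sum_{i=1}^m\sum_S\rho^{g(S)}I_S(Z_i,\mathcal D_m\setminus Z_i,u).\tag{6}$$

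For a training set $A$ and a validation set $V$, define
$$P_S(A,u)=\mathrm E_Z\,I_S(Z,A,u),\qquad C_S(A,V,u)=\sum_{z\in V}I_S(z,A,u).$$
Given $v,w>0$ and $\sigma\in\{-1,1\}$, put $\eta=w/(1+w)$ and
$$T_S^\sigma(A,V)=\sup_u\big\{\sigma\eta vP_S(A,u)+\log(1-\sigma\eta)\,C_S(A,V,u)\big\}.$$
Letting $u\to\infty$ shows that $T_S^\sigma\ge0$.

**Lemma 3 (Holdout Error at All Thresholds).** *For all $A$, $V$ and $u$,*
$$\sigma\big[vP_S(A,u)-C_S(A,V,u)\big]\le\frac w2C_S(A,V,u)+\Big(1+\frac1w\Big)T_S^\sigma(A,V).\tag{7}$$
*If $A$ is fixed and $V$ is a Poisson sample of mean size $v$, then $\Pr\{T_S^\sigma>y\}\le e^{-y}$ for $y\ge0$.*

*Proof.* We have $\log(1-\sigma\eta)\ge-\sigma\eta-\eta^2/(2(1-\eta))=-\sigma\eta-\eta w/2$. Substituting in the definition of $T_S^\sigma$ and dividing by $\eta$ gives (7).

As $u$ decreases, $C_S(A,V,u)$ has independent Poisson increments and mean $vP_S(A,u)$. The exponential of the expression inside the supremum is therefore a mean-one martingale. Apply Ville's inequality to finite sets of rational $u$, and use right-continuity in $u$. ∎

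The next lemma provides the uniformity in $m$. Fix $a,v>0$. For $m>a+v$, split $\mathcal D_m$ by placing each point independently in $A$ with probability $a/m$, in $V$ with probability $v/m$, and in neither otherwise. Let $\mathrm E_m$ denote expectation over this split, with $\mathcal D_m$ held fixed.

**Lemma 4 (Averaging at All Design Sizes).** *Let $H(A,V)\ge0$ be a function of two finite sets. Let $h$ be its mean when $A$ and $V$ are independent Poisson samples of mean sizes $a$ and $v$. Let $\mathcal M$ be a finite set of positive integers with $m-a-v\ge m/c$ for all $m\in\mathcal M$, where $c>0$. Then*
$$\Pr\Big\{\max_{m\in\mathcal M}\mathrm E_mH\ge1\Big\}\le2\sqrt c\,h.$$

*Proof.* Let $\varpi_a$ be the Poisson$(a)$ mass function. Let $U_m^{i,j}$ be the average of $H(A,V)$ over disjoint subsets of $\mathcal D_m$ with $|A|=i$ and $|V|=j$, and set $U_m^{i,j}=0$ if $i+j>m$. Put
$$U_m=\sum_{i,j}\varpi_a(i)\varpi_v(j)U_m^{i,j},$$
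so that $\mathrm EU_m\le h$.

Let $\mathcal E_m$ be the σ-field generated by the unordered set $\mathcal D_m$ and by $Z_{m+1},Z_{m+2},\dots$. Given $\mathcal E_m$, the set $\mathcal D_{m-1}$ arises by deleting a uniformly chosen point of $\mathcal D_m$. Hence $\mathrm E[U_{m-1}^{i,j}\mid\mathcal E_m]\le U_m^{i,j}$, with equality unless $i+j=m$. So $U_m$ is a nonnegative supermartingale as $m$ decreases from $\max\mathcal M$, and
$$\Pr\Big\{\max_{m\in\mathcal M}U_m\ge y\Big\}\le h/y.\tag{8}$$

Let $\nu=m-a-v$. A multinomial vector is a vector of independent Poisson variables conditioned on their sum. The random split therefore has sizes $(i,j)$ with probability
$$\varpi_a(i)\varpi_v(j)\,\frac{\varpi_\nu(m-i-j)}{\varpi_m(m)},$$
and it is uniform given these sizes. Stirling's bound $m!\le e\,m^{m+1/2}e^{-m}$ gives $\varpi_m(m)\ge1/(e\sqrt m)$. Fourier inversion, with $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, gives
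$$\max_l\varpi_\nu(l)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\nu(1-\cos t)}\,dt\le\sqrt{\frac\pi{8\nu}}.$$
Since $e\sqrt{\pi/8}<2$, we obtain $\mathrm E_mH\le2\sqrt{m/\nu}\,U_m\le2\sqrt c\,U_m$. Now apply (8) with $y=1/(2\sqrt c)$. ∎

**Proof of Theorem 2.**

*Step 1: Epochs.* Let $n_\ell=(1-\frac1{8K})^{-\ell}$. For $\ell\ge1$, epoch $\ell$ consists of the integers $m\ge k+1$ in $(n_{\ell-1},n_\ell]$. Throughout this epoch use
$$a=\Big(1-\frac1{2K}\Big)n_\ell,\qquad v=\frac{n_\ell}{4K}.$$
For $m$ in the epoch, $m-a-v>n_\ell/(8K)\ge m/(8K)$.

Put $\theta=a/m$, $\gamma=(1-\theta)/\theta$ and $\bar\gamma=1/(2K-1)$. Since $1-\frac1{2K}\le\theta<1$,
$$\gamma\le\bar\gamma,\qquad2(1-\theta)\le\rho,\qquad\theta(1-\bar\gamma)\ge1-\rho.\tag{9}$$
Also $(1-\rho)^{-k}=(1+\frac1{2k})^k\le\sqrt e$.

*Step 2: One event for the whole epoch.* Fix $w>0$ and a sign $\varsigma\in\{-1,1\}$. Let $\sigma(S)=\varsigma(-1)^{g(S)}$ and
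$$T(A,V)=(1-\bar\gamma)^k\sum_S\bar\gamma^{g(S)}\,T_S^{\sigma(S)}(A,V).$$
This function is the same for every $m$ in the epoch. By (5), it is a convex combination of the variables $T_S^{\sigma(S)}$.

For independent Poisson samples and $y\ge1$, convexity and Lemma 3 give $\mathrm E(T-y+1)_+\le e^{1-y}$. Apply Lemma 4 with $H=(T-y+1)_+$ and $c=8K$. Outside an event of probability at most $2\sqrt{8K}\,e^{1-y}$,
$$\mathrm E_mT\le y\quad\text{for every }m\text{ in the epoch.}\tag{10}$$

*Step 3: From holdout to leave-one-out.* Fix such an $m$ and any $u$. Multiply (7), with $\sigma=\sigma(S)$, by $\theta^{-k}\gamma^{g(S)}$. Sum over $S$ and take $\mathrm E_m$.

Under the split, $A$ is a $\theta$-thinning of $\mathcal D_m$. Conditional on $Z_i\in V$, which has probability $v/m$, it is a $\theta$-thinning of $\mathcal D_m\setminus Z_i$. Because $1-\theta-\theta\gamma=0$, Lemma 2 with $c=-\gamma$ gives
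$$\mathrm E_m\sum_S\theta^{-k}(-\gamma)^{g(S)}P_S(A,u)=F_m(u),\qquad \mathrm E_m\sum_S\theta^{-k}(-\gamma)^{g(S)}C_S(A,V,u)=v\hat F_m(u).$$
Because $1-\theta+\theta\gamma=2(1-\theta)\le\rho$, Lemma 2 with $c=\gamma$ and (6) give
$$\mathrm E_m\sum_S\theta^{-k}\gamma^{g(S)}C_S(A,V,u)\le v(1-\rho)^{-k}\tilde F_m(u).$$
Finally, (9) and $T_S^\sigma\ge0$ give $\sum_S\theta^{-k}\gamma^{g(S)}T_S^{\sigma(S)}\le(1-\rho)^{-k}T$. Therefore, when (10) holds,
$$\varsigma\big[F_m(u)-\hat F_m(u)\big]\le\sqrt e\,\Big[\frac w2\tilde F_m(u)+\Big(1+\frac1w\Big)\frac yv\Big]\tag{11}$$
for all $u$ and all $m$ in the epoch.

*Step 4: Union over epochs.* In epoch $\ell$, use both signs, the $\ell$ values $w\in\{2^3,2^2,\dots,2^{4-\ell}\}$, and
$$y=y_\ell=\log\frac{4e\sqrt{8K}\,\ell^2(\ell+1)}\beta.$$
The total failure probability is at most $\sum_\ell\beta/(\ell(\ell+1))=\beta$.

For $m$ in epoch $\ell$ we have $(\ell-1)/(8K)<\log m$. Since $K\log m\ge3\log2>2$, it follows that $\ell+1\le9K\log m$. Hence
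$$4e\sqrt{8K}\,\ell^2(\ell+1)\le31\sqrt K\,(9K\log m)^3\le(12K\log m)^4,$$
where the last step uses $K\ge3$ and $m\ge2$. As $v\ge m/(4K)$, this gives $y_\ell/v\le4\zeta_m$. Writing $f=\tilde F_m(u)$, inequality (11) becomes
$$|F_m(u)-\hat F_m(u)|\le\sqrt e\,\Big[\frac{wf}2+\frac{4\zeta_m}w+4\zeta_m\Big]\tag{12}$$
for every $w$ in the grid.

*Step 5: Choice of $w$.* Let $w^*=\sqrt{8\zeta_m/f}$, with $w^*=\infty$ if $f=0$. Since $2\le m\le(24/23)^\ell$, we have $\ell\ge17$ and $2^{4-\ell}\le m^{-1/2}\le w^*$.

If $w^*\le8$, some grid value lies within a factor $\sqrt2$ of $w^*$. For that value, $wf/2+4\zeta_m/w\le3\sqrt{\zeta_mf}$. If $w^*>8$, take $w=8$, which gives $wf/2+4\zeta_m/w\le\sqrt{2\zeta_mf}+\zeta_m/2$. In either case the right side of (12) is at most
$$\sqrt e\,\big(3\sqrt{\zeta_mf}+4.5\,\zeta_m\big)\le\varepsilon_m(u).$$
This proves (4).

*Step 6: Coverage.* The function $\hat F_m+\varepsilon_m$ is nonincreasing and right-continuous, so a finite $B_m$ satisfies its defining inequality. Then (4) and Lemma 1 give $\kappa Q_m(B_m)\le F_m(B_m)\le\kappa\alpha$. If $B_m=\infty$, there is nothing to prove.

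If $u$ is the $r_m$th largest leave-one-out score, then $u\ge0$ and $\hat F_m(u)\le(r_m-1)/m\le\kappa\alpha-\bar\varepsilon_m$. Since $\varepsilon_m(u)\le\bar\varepsilon_m$, we get $B_m\le u$. The expansion of $r_m$ follows from (2). ∎

### EC.3. Proof of Theorem 3

(a) Let $X$ be uniform on $(0,1)$, with $\mu_1(x)=0$ and $\mu_2(x)=x$. Let the R&S procedure always return decision 1. This is admissible because neither our theorems nor Theorem 2 of Keslin et al. (2025) restrict the procedure. Let $G(z,j)$ equal $\Delta(x,j)$ times a Bernoulli$(\kappa)$ variable that is independent of $x$ and stored in the record.

Then $Q_m(u)=1-u$ on $[0,1]$. The number $W_m$ of leave-one-out scores that are at least $1-\alpha$ is the $m$th partial sum of an i.i.d. Bernoulli$(\kappa\alpha)$ sequence. Moreover, $Q_m(B'_m)>\alpha$ exactly when $W_m<r_m$. The law of the iterated logarithm states that
$$\liminf_{m\to\infty}\frac{W_m-\kappa\alpha m}{\sqrt{2\kappa\alpha(1-\kappa\alpha)\,m\log\log m}}=-1\quad\text{almost surely},$$
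which proves the first claim.

Along any fixed infinite sequence of sizes, the central limit theorem shows that $\liminf(W_m-\kappa\alpha m)/\sqrt m\le-c$ with positive probability, for every $c$. This is a tail event, so it has probability one. The second claim follows.

(b) With $\kappa=1$, the scores are $X_1,\dots,X_m$, and $B'_m\to1-\alpha$ almost surely. By bounded convergence, as $m_2\to\infty$,
$$\Pr\{\Delta_\tau(X)>B'_\tau\}=\mathrm E(1-B'_\tau)\longrightarrow\mathrm E\max\{1-B'_{m_1},\alpha\}.$$
The limit exceeds $\alpha$ because $\Pr\{B'_{m_1}<1-\alpha\}>0$.

(c) Theorem 1 shows that the upper limit is at most $\lambda/\kappa$. For the lower limit, fix $\omega\in(0,\lambda/\kappa)$. Let $X=0\in\Re^q$ with probability $1-\omega$, and otherwise let $X$ be uniform on the coordinate vectors $e_1,\dots,e_q$. Set $\mu_1\equiv0$, $\mu_2(0)=-c$ and $\mu_2(e_l)=c$, with independent normal outputs of unit variance.

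Fix $m$ and let $q,c\to\infty$. With probability tending to one, three things hold:

- No coordinate vector repeats among $X,X_1,\dots,X_m$.
- Every design point at $0$ selects decision 1.
- Every design point at $0$ has $G(Z_i,1)<c$.

If, in addition, at least two design points are at $0$, then every leave-one-out decision and the decision at $X$ equal 1.

At a coordinate vector, decision 1 has gap $c$, and (3) is at least $c$ with probability exactly $\kappa$. On the preceding events, the number of scores that are at least $c$ therefore equals a binomial$(m,\kappa\omega)$ variable.

Now let $m\to\infty$. With probability tending to one, at least two design points are at $0$ and this binomial variable is below $r_m$, because $\kappa\omega<\lambda$. Then $B'_m<c$, and the bound fails whenever $X\ne0$. The lower limit of the worst-case miscoverage is thus at least $\omega$. Letting $\omega\uparrow\lambda/\kappa$ completes the proof. ∎
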